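\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the moment formula]{A short proof of the moment formula for the subdifferential of the maximum eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bottazzi and Varela identified the subdifferential of the maximum eigenvalue of a compact self-adjoint operator, as a function of its diagonal, with the moment of the corresponding eigenspace. We give a short proof that uses no chain rule, no separation theorem and no derivative of the eigenvalue. The operator that represents a given subgradient is found by maximizing one concave quadratic function.

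The argument treats matrices and compact operators together, and it also yields the characterization of minimal operators. When the space is infinite dimensional and the top of the spectrum is zero, the formula needs a correction, which the same proof supplies.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $H$ be a separable complex Hilbert space, of finite or infinite dimension, with a fixed orthonormal basis $\{e_k\}$. A bounded operator $T$ is called minimal when no bounded diagonal operator $D$ satisfies $\|T+D\|<\|T\|$. For a compact self-adjoint $A_0$, the search for minimal operators leads to the family
$$
A(x)=A_0+D_x,\qquad x\in c_0,
$$
where $D_x$ is the diagonal operator with real entries $x_k$, and to the convex functions $\|A(x)\|$ and $\lambda_{\max}(A(x))$.

In \cite[Theorems 3 and 5]{BV}, Bottazzi and Varela obtained the formula
\begin{equation}\label{main}
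\partial(\lambda_{\max}\circ A)(x)=\Diag\big(\partial\lambda_{\max}(A(x))\big)=m_{S_{\max}},
\end{equation}
where $m_{S_{\max}}$ is the moment of the eigenspace of $\lambda_{\max}(A(x))$. It extends a result of Overton \cite{Overton} on real symmetric matrices. Combining it with their work in \cite{BVmoment}, they characterized minimal compact operators by means of subdifferentials \cite[Theorems 4 and 6]{BV}.

Their proof of \eqref{main} has two stages. The first describes $\partial\lambda_{\max}$ on the whole space of compact self-adjoint operators. The second passes to diagonal perturbations through Clarke's chain rule \cite[Theorem 2.3.10]{Clarke}, after checking Lipschitz continuity, regularity and strict differentiability. The chain rule of convex analysis would spare these checks, but it would leave the first stage and the Hahn--Banach argument behind the rule.

The same two stages appear in \cite{Grover}, starting from Watson's formula \cite{Watson} for the spectral norm, and in \cite{BValg} for C$^*$-subalgebras of matrices. Arbitrary subspaces of Hermitian matrices are treated in \cite{BVcompl}. In \cite{Vinokurov}, Vinokurov computes Clarke subdifferentials of eigenvalues of bounded self-adjoint operators, up to the edge of the essential spectrum, and again handles parameters with the chain rule.

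Here one computation replaces both stages. Given a subgradient $v$, we maximize
$$
\tr(A(x)Y)-\tfrac12\|v-\Diag(Y)\|_2^2
$$
over the positive operators $Y$ of trace at most one (exactly one, for matrices). The subgradient inequality, used once in the direction of the residual $v-\Diag(Y)$, shows both that the residual is zero and that $Y$ is supported on the eigenspace. We never compute $\partial\lambda_{\max}$ on the whole space, and we need no spectral gap, perturbation estimate or limit of eigenvectors.

The quadratic term is an old device. It comes from the work of Minty \cite{Minty} and Moreau \cite{Moreau} on monotone operators and proximal maps, and quadratic problems of this form over density matrices are the subproblems of the spectral bundle method of Helmberg and Rendl \cite{HR}. The conclusion of Lemma \ref{key} below is also classical, being a case of the formula for the subdifferential of a maximum \cite{Danskin,Valadier}. Our contribution is the observation that this device gives a direct proof of \eqref{main}.

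Section \ref{sec quad} contains the maximization argument, and Section \ref{sec moment} completes the proof of \eqref{main}. The statement in \cite{BV} includes one case in which its last equality is false, namely $\dim H=\infty$ and $\lambda_{\max}(A(x))=0$. We prove it in all other cases and find the correct set in this one. Section \ref{sec minimal} applies the same lemma to minimal operators. No result of \cite{BV} or \cite{BVmoment} is used.

We now fix the notation. The sequence spaces $\ell^1\subset\ell^2\subset c_0$ are real, they all mean $\R^n$ if $\dim H=n$, and $v\cdot y=\sum_kv_ky_k$. We write $K(H)^{sa}$ and $B_1(H)^{sa}$ for the self-adjoint compact and trace class operators. For $Y\in B_1(H)^{sa}$ let $\Diag(Y)=(\langle Ye_k,e_k\rangle)_k\in\ell^1$, so that
\begin{equation}\label{adjoint}
\tr(D_yY)=\Diag(Y)\cdot y,\qquad y\in c_0.
\end{equation}
The subdifferential of a convex function $f$ on a real Banach space $\mathcal X$ is
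$$
\partial f(x)=\{v\in\mathcal X^*:\ f(x+y)\geq f(x)+v(y)\text{ for all }y\in\mathcal X\}.
$$
As usual, the dual of $c_0$ is $\ell^1$, and the dual of $K(H)^{sa}$ is $B_1(H)^{sa}$ under the trace pairing. Besides the spectral theorem, we use the fact that the closed unit ball of $B_1(H)^{sa}$ is weak$^*$ compact (Banach--Alaoglu). On this ball, weak$^*$ convergence is simply convergence of the matrix entries.

For a closed subspace $S\subset H$, its density operators and its moment are
$$
\mathcal D_S=\{Y\in B_1(H)^{sa}:\ Y\geq0,\ \tr(Y)=1,\ Y(H)\subset S\},\qquad m_S=\Diag(\mathcal D_S).
$$
Both sets are empty if $S=\{0\}$, and the coordinates of each element of $m_S$ add up to $1$. By the spectral theorem, $\mathcal D_S$ consists of the countable convex combinations of the projections $uu^*$ with $u\in S$, $\|u\|=1$, and $\dim S$ terms suffice. Since $\Diag(uu^*)=|u|^2:=(|\langle u,e_k\rangle|^2)_k$, we have
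$$
m_S=\co\{|u|^2:\ u\in S,\ \|u\|=1\}
$$
when $\dim S<\infty$. The same holds for any $S$ if countable combinations are allowed, as they are in \cite{BV}.

Finally, for $B\in K(H)^{sa}$ we put
$$
\lambda_{\max}(B)=\max\sigma(B)=\sup_{\|u\|=1}\langle Bu,u\rangle,\qquad \lambda_{\min}(B)=-\lambda_{\max}(-B).
$$
If $\lambda_{\max}(B)\neq0$, it is an eigenvalue of finite multiplicity. If $\dim H=\infty$, then $0\in\sigma(B)$ and so $\lambda_{\max}(B)\geq0$.

\section{Subgradients and a quadratic problem}\label{sec quad}

The maximum eigenvalue and the norm are both maxima of linear functions, so the next lemma will serve for both.

\begin{lemma}\label{key}
Let $\mathcal C\subset B_1(H)^{sa}$ be nonempty, convex and weak$^*$ compact, and let $h(B)=\max_{Y\in\mathcal C}\tr(BY)$ for $B\in K(H)^{sa}$. Given $x\in c_0$, put $T=A(x)$ and $F=\{Y\in\mathcal C:\tr(TY)=h(T)\}$. Then
$$
\partial(h\circ A)(x)=\Diag(\partial h(T))=\Diag(F).
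$$
\end{lemma}

\begin{proof}
If $Y\in F$, then $h(T+B)\geq\tr((T+B)Y)=h(T)+\tr(BY)$ for every $B$, so $F\subset\partial h(T)$. Restricting the definition of $\partial h(T)$ to the perturbations $D_y$ and using \eqref{adjoint}, we get
$$
\Diag(F)\subset\Diag(\partial h(T))\subset\partial(h\circ A)(x).
$$

Now let $v\in\partial(h\circ A)(x)$ and consider
$$
\Phi(Y)=\tr(TY)-\tfrac12\|v-\Diag(Y)\|_2^2 .
$$
This is the infimum of the weak$^*$ continuous functions obtained by keeping finitely many of the squares. Hence $\Phi$ is upper semicontinuous and attains its maximum on $\mathcal C$ at some $Y$. Put $w=v-\Diag(Y)\in\ell^1\subset c_0$. For each $Z\in\mathcal C$ the segment from $Y$ to $Z$ lies in $\mathcal C$, and $\Phi$ is a quadratic polynomial along it. By \eqref{adjoint},
$$
0\geq\frac{d}{dt}\Big|_{t=0}\Phi\big(Y+t(Z-Y)\big)=\tr\big((T+D_w)(Z-Y)\big).
$$
Thus $Y$ attains the maximum that defines $h(T+D_w)$. As $v$ is a subgradient,
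$$
h(T)+v\cdot w\leq h(T+D_w)=\tr(TY)+\Diag(Y)\cdot w,
$$
that is,
$$
\big(h(T)-\tr(TY)\big)+\|w\|_2^2\leq0 .
$$
Both summands are nonnegative, so both vanish. Therefore $Y\in F$ and $v=\Diag(Y)$.
\end{proof}

\section{The maximum eigenvalue and the moment of its eigenspace}\label{sec moment}

To obtain \eqref{main}, it remains to see when equality holds in Rayleigh's inequality.

\begin{theorem}\label{thm main}
Let $A_0\in K(H)^{sa}$, $x\in c_0$, $\lambda=\lambda_{\max}(A(x))$ and $S_{\max}=\ker(A(x)-\lambda I)$.
\begin{enumerate}
\item[a)] If $\lambda\neq0$ or $\dim H<\infty$, then
$$
\partial(\lambda_{\max}\circ A)(x)=\Diag\big(\partial\lambda_{\max}(A(x))\big)=\Diag(\mathcal D_{S_{\max}})=m_{S_{\max}}.
$$
If the columns of $Q:\C^s\to H$ are an orthonormal basis of $S_{\max}$, this set equals
$$
\{\Diag(QRQ^*):\ R\in M_s(\C),\ R\geq0,\ \tr(R)=1\}.
$$
\item[b)] If $\lambda=0$ and $\dim H=\infty$, then
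$$
\partial(\lambda_{\max}\circ A)(x)=\Diag\big(\partial\lambda_{\max}(A(x))\big)=\co\big(m_{S_{\max}}\cup\{0\}\big).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mathcal C=\mathcal D_H$ if $\dim H<\infty$, and $\mathcal C=\{Y\geq0:\tr(Y)\leq1\}$ otherwise. In both cases $\mathcal C$ is a convex weak$^*$ closed subset of the unit ball. Write $Y\in\mathcal C$ as $\sum_ja_ju_ju_j^*$, with $a_j>0$ and $\{u_j\}$ orthonormal. For $B\in K(H)^{sa}$ and $\beta=\lambda_{\max}(B)$,
\begin{equation}\label{slack}
\beta-\tr(BY)=\beta\big(1-\tr(Y)\big)+\sum_ja_j\big\|(\beta I-B)^{1/2}u_j\big\|^2 .
\end{equation}
Every term on the right is nonnegative, so $h(B)\leq\beta$ in the notation of Lemma \ref{key}. Since $\mathcal C$ contains $uu^*$ for every unit vector $u$, we have $h=\lambda_{\max}$.

For $B=A(x)$, the right side of \eqref{slack} vanishes exactly when all the $u_j$ lie in $S_{\max}$ and $\lambda(1-\tr(Y))=0$. Hence $F=\mathcal D_{S_{\max}}$ in case a), and $F=\co(\mathcal D_{S_{\max}}\cup\{0\})$ in case b). Lemma \ref{key} gives both formulas. The last assertion of a) holds because $R\mapsto QRQ^*$ maps the $s\times s$ density matrices onto $\mathcal D_{S_{\max}}$, with inverse $Y\mapsto Q^*YQ$.
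\end{proof}

\begin{remark}
The last equality of \eqref{main} always fails in case b), for instance when $A_0=0$ and $x=0$. Indeed, $x$ then minimizes the nonnegative function $\lambda_{\max}\circ A$, so $0$ is a subgradient, whereas $0\notin m_{S_{\max}}$. By b), the moment consists of those subgradients whose coordinates add up to $1$. This loss of trace at the essential spectrum was noted in \cite[Corollary 1.16 and the comment after it]{Vinokurov}.
\end{remark}

\begin{remark}
The proofs above are unchanged for a family $A_0+\sum_{k=1}^rx_kB_k$ with $B_k\in K(H)^{sa}$. One replaces $D_y$ by $\sum_ky_kB_k$ and $\Diag(Y)$ by $(\tr(B_kY))_{k=1}^r$, which preserves \eqref{adjoint}. This covers the subdifferential formula of \cite[Theorem 3]{BValg}.
\end{remark}

\section{The norm and minimal compact operators}\label{sec minimal}

In this section $T=A(x)\neq0$ and $S_\pm=\ker(T\mp\|T\|I)$. These subspaces are finite dimensional. The next formula corresponds to \cite[Proposition 7]{BV} and, for matrices, to \cite[Corollary 4.6]{BVcompl}.

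\begin{proposition}\label{prop norm}
$\partial(\|A(\cdot)\|)(x)=\co\big(m_{S_+}\cup-m_{S_-}\big)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{key} to the closed unit ball $\mathcal C$ of $B_1(H)^{sa}$, for which $h=\|\cdot\|$. The convex set $F$ contains $\mathcal D_{S_+}$ and $-\mathcal D_{S_-}$. Conversely, write $Y\in F$ as $\sum_j\varepsilon_ja_ju_ju_j^*$, with $\varepsilon_j=\pm1$, $a_j>0$ and $\{u_j\}$ orthonormal. Then
$$
0=\|T\|-\tr(TY)=\|T\|\Big(1-\sum_ja_j\Big)+\sum_ja_j\big\|(\|T\|I-\varepsilon_jT)^{1/2}u_j\big\|^2 .
$$
All terms are nonnegative, so $\sum_ja_j=1$ and $Tu_j=\varepsilon_j\|T\|u_j$. Thus $F=\co(\mathcal D_{S_+}\cup-\mathcal D_{S_-})$.
\end{proof}

Suppose now that $\lambda_{\max}(T)=-\lambda_{\min}(T)$, so that $S_+$ and $S_-$ are the eigenspaces of these two nonzero eigenvalues. Choose isometries $Q_\pm:\C^{\dim S_\pm}\to H$ with ranges $S_\pm$, and put $P_\pm=Q_\pm Q_\pm^*$ and $E_k=e_ke_k^*$. The joint numerical range of a family of self-adjoint operators $B_k$ on a Hilbert space $L$ is
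$$
W(\{B_k\}_k)=\{(\tr(\rho B_k))_k:\ \rho\in\mathcal D_L\}.
$$
Let $\pi_N$ be the truncation of a sequence to its first $N$ coordinates, and let $V$ be the span of $m_{S_+}\cup m_{S_-}$. The subspaces $V\cap\ker\pi_N$ are finite dimensional and decrease to $\{0\}$. We can therefore fix $N$ such that $\pi_N$ is injective on $V$.

\begin{theorem}\label{thm minimal}
Let $T=A(x)\neq0$ satisfy $\lambda_{\max}(T)=-\lambda_{\min}(T)$. With the notation above, the following conditions are equivalent.
\begin{enumerate}
\item $0\in\partial(\|A(\cdot)\|)(x)$.
\item $0\in\partial(\lambda_{\max}\circ A)(x)+\partial(-\lambda_{\min}\circ A)(x)$.
\item $m_{S_+}\cap m_{S_-}\neq\emptyset$.
\item $W(\{P_+E_kP_+\}_k)$ and $W(\{P_-E_kP_-\}_k)$ share a nonzero point.
\item $W(\{Q_+^*E_kQ_+\}_{k=1}^N)$ and $W(\{Q_-^*E_kQ_-\}_{k=1}^N)$ share a nonzero point.
\item $T$ is minimal.
\end{enumerate}
\end{theorem}

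\begin{proof}
(6)$\Rightarrow$(1) follows from the definition of the subdifferential.

(1)$\Rightarrow$(3) By Proposition \ref{prop norm}, $\alpha p=(1-\alpha)q$ for some $p\in m_{S_+}$, $q\in m_{S_-}$ and $\alpha\in[0,1]$. Adding the coordinates gives $\alpha=\frac12$, so $p=q$.

(3)$\Rightarrow$(6) This is the usual argument with a trace class witness (compare \cite{ALRV}). Take $Y_\pm\in\mathcal D_{S_\pm}$ with the same diagonal. For every bounded diagonal operator $D$,
$$
2\|T\|=\tr\big((T+D)(Y_+-Y_-)\big)\leq2\|T+D\|.
$$

(2)$\Leftrightarrow$(3) We have $-\lambda_{\min}(A(x))=\lambda_{\max}(-A_0+D_{-x})$. Theorem \ref{thm main}, applied to $A_0$ at $x$ and to $-A_0$ at $-x$, shows that the set in (2) is $m_{S_+}-m_{S_-}$.

(3)$\Leftrightarrow$(4) The ranges in (4) are $\{\Diag(P_\pm\rho P_\pm):\rho\in\mathcal D_H\}$. Each contains $m_{S_\pm}$ and consists of nonnegative multiples of its elements. Thus (3) implies (4). Conversely, a common nonzero point, divided by the sum of its coordinates, lies in both moments.

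(3)$\Leftrightarrow$(5) Since $\tr(RQ_\pm^*E_kQ_\pm)$ is the $k$th coordinate of $\Diag(Q_\pm RQ_\pm^*)$, the ranges in (5) are $\pi_N(m_{S_\pm})$. By the choice of $N$, their intersection is $\pi_N(m_{S_+}\cap m_{S_-})$ and does not contain $0$.
\end{proof}

\begin{remark}
Theorem \ref{thm minimal} is \cite[Theorems 4 and 6]{BV} with two conventions made explicit. First, the set written there as $\partial\lambda_{\min}$ is the subdifferential of the convex function $-\lambda_{\min}$. Second, the number of matrices in (5), a condition that comes from \cite{BVmoment}, must be large enough. For example, let $u=(1,1,1,0)/\sqrt3$, $z=(1,-1,0,1)/\sqrt3$ and $T=uu^*-zz^*$. The moments $\{|u|^2\}$ and $\{|z|^2\}$ are disjoint, although their first two coordinates agree.

If $T=0$, both eigenspaces equal $H$ and all the conditions hold trivially, with (5) making sense only when $\dim H<\infty$.
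\end{remark}

\end{document}
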